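\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{assume}{Assumption}
\newcommand{\opt}{\mathrm{opt}}

\begin{document}

\title{The Price of Oblivious Orchestration in\\ Symmetric Computing Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Throughput-optimal policies for computing networks place functions and route data according to queue backlogs. We determine, up to polylogarithmic factors, the worst-case throughput loss of the best \emph{oblivious} policy, which uses only the topology and the service catalog. We consider $n$-node networks with symmetric, non-interfering links and polynomially bounded capacities, and services given by arbitrary task graphs. If every task either can run on any processor or is tied to one node, one oblivious policy supports the whole capacity region scaled down by $O(\log^3 n)$, whatever the number and size of the services. This extends R\"acke's oblivious routing theorem from communication to computation, and a variant also bounds hop counts. If the catalog has $R\ge1$ tasks of neither kind, the factor is $O(\sqrt R\log^{12}(n+R))$, and $\Omega(\sqrt R)$ is necessary on some networks. The policies are precomputed from the full topology, and we do not bound the time that this takes.
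\end{abstract}

\section{Introduction}
\label{sec_intro}
A computing network has to decide, for each request, where its functions run and how data move between them. Two kinds of information can guide the decision. Topology and function locations change slowly and can be learned in advance. Backlogs change quickly and have to be signaled continually. The distinction is especially visible in Named Data Networking (NDN), where an interest packet fixes the route and the processing sites before any data are produced.

Feng et al.\ \cite{sdado} combine the two kinds in SDADO, which steers backpressure \cite{dcnc} by distances obtained from service discovery. In their simulation, queue-based policies carry $2.4$ times the traffic of the topology-based Best Route policy. For services that are directed acyclic graphs, Li et al.\ \cite{dag} report gains of $2.7$ to $5.5$ over queue-blind baselines. Such comparisons involve particular baselines. They leave open the question behind a hybrid design: how much can queue information gain over the \emph{best} use of topology alone, and which feature of the services is responsible?

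For pure communication the answer is known. Every undirected network has an oblivious routing whose congestion is within $O(\log n)$ of the optimum for all demands \cite{racke02,racke08}. This is tight \cite{bl,maggs}, and hop counts can also be controlled \cite{ghz}. In directed graphs the loss can be $\Omega(\sqrt n)$ \cite{azar}. For $q$ commodities, Hajiaghayi et al.\ \cite{hkrl} obtain $O(\sqrt q\,n^{1/4}\log n)$ in directed graphs and $O(\sqrt q\log n)$ with node capacities. These results do not settle orchestration. Processors are node resources, functions change data sizes, and the usual layered graph of a function chain is directed even when the links are symmetric. Every consumer--service pair is a separate commodity, and a general service is not a path at all. Tree decompositions have been used to map task graphs onto networks \cite{bansal}, but with knowledge of the demand or the current load.

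Call a task \emph{portable} if it can run on any processor, \emph{pinned} if it has one possible host, and \emph{restricted} otherwise. A replicated data source and a function installed on selected servers are restricted tasks. For symmetric, non-interfering links and polynomially bounded capacities, our contributions are as follows:
i) without restricted tasks, one oblivious policy loses only $O(\log^3n)$ on all task graphs at once, and $O(\log^2n)$ on chains of portable functions with one producer, with a hop-bounded variant (Theorem~\ref{thm_free});
ii) with $R\ge1$ restricted tasks in the catalog, the loss is $O(\sqrt R\log^{12}(n+R))$, however many consumers and other tasks there are (Theorem~\ref{thm_main});
iii) a loss of $\Omega(\sqrt R)$ is unavoidable on some networks, even if all restricted tasks have the same hosts (Theorem~\ref{thm_lower}).
In this model, placement restrictions are therefore the only source of a more than polylogarithmic throughput gain from queue information.

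The proofs have two main steps. The first replaces the portable part of any service by independent offloading jobs, in a way that depends on neither the network nor the demand. It builds on the rounding of \cite{ckr}, the minimax argument of vertex sparsification \cite{moitra,lm}, and the principal partition of a submodular function \cite{fujishige}. The second places the restricted tasks level by level in a tree. The difficulty there is that a polynomial loss at one level would compound at the next. We prevent this by controlling, on each tree edge, the \emph{Euclidean} norm of the loads of different parts of the catalog. The rule at each level is a form of proportional fairness \cite{kmt} in squared rates, in the spirit of Lewis weights \cite{lewis}.

Section~\ref{sec_model} gives the model. Sections~\ref{sec_decomp} and~\ref{sec_policy} construct the policy, and Section~\ref{sec_analysis} analyzes it. Section~\ref{sec_lower} contains the lower bounds, and Section~\ref{sec_concl} concludes.

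\section{System Model}
\label{sec_model}
\subsection{Network and Service Model}
The network is a connected simple undirected graph $G=(V,E)$ with $n\ge2$ nodes. Link $e$ has capacity $c_e$, shared by its two directions. Giving each direction its own capacity $c_e$ changes the ratios below by at most a factor of two. Node $v$ has a processor of capacity $C_v\ge0$ and may have other resources, such as a data producer. A \emph{resource} is a link or a node resource of positive capacity. As in \cite{sdado}, interest packets consume no capacity.

\begin{assume}
\label{as_poly}
All $c_e$ and all positive $C_v$ lie in $[1,n^\kappa]$ for a constant $\kappa$.
\end{assume}
Hidden constants depend only on $\kappa$. Data sizes and workloads are arbitrary.

A \emph{service} is a finite connected graph whose vertices are tasks. Edge $ww'$ carries $z_{ww'}>0$ units of data per request. Directions and precedence do not affect loads, so we omit them. One task is the \emph{consumer}, which sits at the requesting node and uses no resource. Every other task $w$ has one of three types.
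\begin{itemize}
\item A \emph{portable} task needs $r_w>0$ units of work from the processor of any node with $C_v>0$. We assume that such a node exists if there are portable tasks.
\item A \emph{pinned} task has one host and puts an arbitrary load on that node's resources.
\item A \emph{restricted} task has a set of two or more hosts, with an arbitrary load at each.
\end{itemize}
A function chain of \cite{sdado} is a path from the consumer to a data producing task.

The tasks that are not portable, including the consumer, are the \emph{anchors}. The consumer and the pinned tasks are the \emph{fixed} anchors. The \emph{catalog} is a set of services, possibly infinite, each of which can be requested at any node. We write $R$ for the total number of restricted tasks in its services, and assume $R<\infty$. We merge the pinned tasks of a service that share a host, so a service has at most $n+R+1$ anchors.

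\subsection{Policies and Congestion}
An \emph{embedding} of a request places each task at an allowed node and assigns to each service edge a walk between the positions of its ends. The edge puts load $z_{ww'}$ on a link for each traversal. The \emph{footprint} of an embedding is the subgraph of $G$ that it uses, which is connected.

A \emph{demand} $\lambda$ assigns rates to finitely many pairs (node, service). Given a distribution of embeddings for each pair, the \emph{congestion} is the largest ratio of total mean load to capacity over all resources. Let $\opt(\lambda)$ be its minimum. Let $\opt_H(\lambda)$ be its minimum when footprints may have at most $H$ links. The capacity region is $\{\lambda:\opt(\lambda)\le1\}$, and queue-based policies attain its interior \cite{dcnc,dag}.

An \emph{oblivious policy} fixes the distributions without knowing $\lambda$, and each request draws its embedding independently. In NDN, the interest would carry the drawn route and processing sites. The policy has \emph{ratio} $\alpha$ if its congestion is at most $\alpha\,\opt(\lambda)$ for every $\lambda$. It then \emph{supports} the capacity region divided by $\alpha$, in the sense that no mean load exceeds capacity.

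\subsection{Known Routing Results}
We use the following results on point-to-point demands in a connected capacitated undirected graph with $n\ge2$ nodes.

\begin{fact}[\cite{racke08}; {\cite[Theorem 3.1]{ghz}}]
\label{fact_route}
There is an oblivious routing with ratio $O(\log n)$. If capacities are polynomially bounded, then for each $H\le n$ there is an oblivious routing for the pairs at most $H$ hops apart whose paths have $O(H\log^7n)$ hops and whose congestion is $O(\log^4n)$ times the optimum over $H$-hop paths.
\end{fact}

\begin{fact}[\cite{hhr}]
\label{fact_tree}
There is a rooted tree of height $O(\log n)$ whose leaves are the nodes of the graph, with the following property. Give each tree edge the capacity of the graph cut that it defines. Then every demand with congestion at most $1$ in the tree can be routed in the graph with congestion $O(\log^3n)$.
\end{fact}

Conversely, the congestion of a demand in this tree is at most its optimal congestion in the graph, because tree edges are cuts. We fix such a tree $T$ for $G$, with the node resources at its leaves. For a node $u$ of $T$, let $T_u$ be its subtree. The edge from $u$ to its parent is its \emph{uplink}, with capacity $c(u)$.

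\section{Service Decomposition}
\label{sec_decomp}
This section simplifies a service without reference to the network. A \emph{star service} is one in which each portable task has a single neighbor, which is an anchor. We call such a task, together with its edge, a \emph{job}.

\subsection{From Task Graphs to Star Services}
\label{subsec_star}
A \emph{retraction} $h$ maps each task to an anchor and each anchor to itself. For a semimetric $d$ on the tasks, define
\begin{align*}
Z(d)&=\sum_{ww'}z_{ww'}\,d(w,w'),\\
X_h(d)&=\!\!\sum_{ww':\,h(w)\ne h(w')}\!\! z_{ww'}\big[d(w,h(w))+d(w',h(w'))\big].
\end{align*}
Choose a distribution $(p_h)$ on retractions that minimizes
\begin{equation}
\label{eq_game}
\max_{d:\,Z(d)\le1}\ \sum\nolimits_h p_hX_h(d).
\end{equation}

Fix $h$ and an anchor $a$, and let $W$ be the set of portable tasks mapped to $a$. For $Q\subseteq W$, let $r(Q)$ be its total work and $F(Q)$ the total size of the service edges leaving $Q$. If $W\neq\emptyset$, form a chain $\emptyset=A_0\subsetneq A_1\subsetneq\dots\subsetneq A_\ell=W$ by choosing each $A_i$ to minimize
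\begin{equation}
\label{eq_slope}
\mu_i=\frac{F(A_i)-F(A_{i-1})}{r(A_i\setminus A_{i-1})}.
\end{equation}
Set $i_1=1$. Let $i_{j+1}$ be the first index $i>i_j$ with $F(A_i)\ge2F(A_{i_j})$; if there is none, set $i_{j+1}=\ell+1$ and stop. The \emph{groups} of $(h,a)$ are the sets $Q_j=A_{i_{j+1}-1}\setminus A_{i_j-1}$.

The \emph{star form} of the service has the same anchors. For every $h$ with $p_h>0$ and every group $Q$ of $(h,a)$, it has a job at $a$ with size $p_hF(Q)$ and work $p_hr(Q)$. Two distinct anchors are joined by an edge whose size is the expected total size of the service edges that $h$ maps onto that pair, if this is positive. The graph on the anchors is connected.

\subsection{From Restricted Tasks to Service Trees}
\label{subsec_trees}
In a star form, take a connected component of the graph induced on the restricted tasks. Together with its incident edges and jobs, it forms a \emph{cluster}. Some fixed anchor is adjacent to it. Its \emph{root} is the consumer if the consumer is adjacent, and otherwise any adjacent pinned task. The \emph{core} is the graph induced on the component and the root. Each remaining edge leads to a job or to a pinned task. We regard its far end as a separate leaf, called a \emph{pendant}. A pendant copy of a pinned task has no node load.

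Apply Fact~\ref{fact_tree} to the core, with data sizes as capacities. Suppress vertices of degree two, root the tree at the cluster's root, and attach the pendants to their restricted tasks. The result is the cluster's \emph{service tree} $S$. Its new vertices are \emph{relays}, which have no node load and may be placed at any node of $T$.

For a non-root vertex $m$ of $S$, let $S_m$ be its subtree and $s_m$ the size of the edge to its parent. Write $s(A)=\sum_{m\in A}s_m$. A \emph{name} is a non-root vertex that is not a pendant. Let $N$ be the number of names in the whole catalog and $D$ the largest depth of a service tree. For $R\ge1$,
\begin{equation}
\label{eq_ND}
N\le2R,\qquad D=O(\log(R+1)).
\end{equation}

\section{Oblivious Orchestration}
\label{sec_policy}
Apart from the node loads of its pinned tasks, a star form consists of clusters and of \emph{elementary} requests. These are transfers between two given nodes and jobs starting at a given node. We treat the two kinds separately.

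\subsection{Elementary Requests}
\label{subsec_elem}
Transfers use Fact~\ref{fact_route}. Let $M$ be the least power of two that is at least $\sum_ec_e$ and $\sum_vC_v$. Consider a job with size $z$ and work $r$ starting at $v$. If $z/r>M$ and $C_v>0$, it runs at $v$. Otherwise we give it a class $\rho$, a power of two in $[1/M,M]$, by raising $z$ to $r/M$ if $z/r<1/M$, and in all other cases raising $r$ as little as possible so that $z/r$ is such a power.

Let $G_\rho$ be $G$ with a new sink, joined to every node $v'$ with $C_{v'}>0$ by an edge of capacity $\rho C_{v'}$. The job draws a path from $v$ to the sink by Fact~\ref{fact_route} in $G_\rho$. It follows this path and runs at the node just before the first visit to the sink.

\subsection{Clusters}
\label{subsec_tokens}
We sample a placement of a service tree in $T$ by moving \emph{tokens}. A token $m$ at $u$ means that $S_m$ is still unplaced and that the edge entering $m$ has been carried as far as $u$. Tokens are only a sampling device, and no packets are sent along $T$.

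A \emph{plan} for name $m$ at $u$ consists of a connected set $J\subseteq S_m$ containing $m$, and an allowed position in $T_u$ for every vertex of $J$. The set $A$ of children of $J$ that lie outside $J$ is \emph{deferred}, and must satisfy
\begin{equation}
\label{eq_tight}
s(A\cap S_b)\le s_b\qquad\text{for all }b\in S_m.
\end{equation}
The load of a plan consists of the node loads of $J$ and the loads of the edges entering $J\cup A$, where the parent of $m$ and the vertices of $A$ are regarded as being at $u$. Let $\mathcal Y_m$ be the convex hull of these load vectors, with each coordinate divided by the capacity of its resource.

Put $B=5D^{5/2}$. At a node $u$ of $T$, define
\begin{equation}
\label{eq_theta}
\theta_m=\frac{D\,c(u)}{B\sqrt{2N}\,s_m},
\end{equation}
with $\theta_m=0$ if $u$ is the root. Algorithm~\ref{alg_pre} selects the set $I_u$ of names handled at $u$, and Algorithm~\ref{alg_place} samples a placement. At the root of $T$, every name has a plan and belongs to $I_u$, so all vertices get placed.

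\begin{algorithm}[t]
\caption{Pre-processing at node $u$ of $T$}
\label{alg_pre}
\begin{algorithmic}[1]
\STATE Put each name with $0\in\mathcal Y_m$ in $I_u$, with $y_m^*=0$.
\STATE Over the other names with $\mathcal Y_m\ne\emptyset$, find $t_m^*\ge0$ and $y_m^*\in\mathcal Y_m$ that maximize $\sum_m\log(t_m+\theta_m^2)$ subject to $\sum_mt_m\,y_m(e)^2\le1$ for every resource $e$ in $T_u$.\label{line_opt}
\STATE Add to $I_u$ those with $t_m^*\ge\theta_m^2$.
\STATE For $m\in I_u$, store a distribution of plans with mean relative load $y_m^*$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Placing a service tree whose root is at leaf $v$}
\label{alg_place}
\begin{algorithmic}[1]
\STATE Create a token at $v$ for the child of the root.
\FOR{each $u$ on the path from $v$ to the root of $T$}
\WHILE{some token at $u$ belongs to $I_u$}
\STATE For all such tokens $m$ at once, draw a stored plan, place its set $J$, and replace $m$ by tokens at $u$ for its deferred vertices.
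\ENDWHILE
\STATE Move the tokens at $u$ that are names to the parent of $u$. Pendant tokens stay at $u$.
\ENDFOR
\STATE Treat each pendant token as an elementary request from its node, and serve it by Section~\ref{subsec_elem} applied to the network $T$.
\end{algorithmic}
\end{algorithm}

We then discard the relays. The tasks of the cluster are now at nodes of $G$, and its edges are routed between them by Fact~\ref{fact_route}.

\subsection{Recovering the Original Service}
\label{subsec_recover}
Given an embedding of the star form, draw $h$ from $(p_h)$ and place each of its groups where the corresponding job runs. A service edge inside a group needs no link. Any other edge $ww'$ follows the path of the job of $w$ back to $h(w)$, then the path from $h(w)$ to $h(w')$, and then the path of the job of $w'$. Some of these three pieces may be empty.

Given $h$, the path of a group $Q$ carries exactly $F(Q)$. Averaging over $h$ shows that the mean load on every resource equals the load of the star form.

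\section{Algorithm Analysis}
\label{sec_analysis}
We first treat catalogs without restricted tasks. This takes two lemmas.

\begin{lem}
\label{lem_elem}
Under Assumption~\ref{as_poly}, the policy of Section~\ref{subsec_elem} has ratio $O(\log^2n)$ on elementary requests. For each $H\ge1$, it has a version that serves the requests admitting an $H$-hop solution on paths of $O(H\log^7n)$ hops, with congestion $O(\log^5n)$ times the optimum over $H$-hop paths.
\end{lem}
\begin{proof}
See Appendix~\ref{app_elem}.
\end{proof}

\begin{lem}
\label{lem_star}
Consider any embedding of a service with $k$ anchors. There is a random embedding of its star form that has the same anchor positions, uses only simple paths in the given footprint, and has mean load at most $O(\log(k+1))$ times the given load on every resource.
\end{lem}
\begin{proof}
See Appendix~\ref{app_star}.
\end{proof}

\begin{thm}
\label{thm_free}
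Under Assumption~\ref{as_poly}, consider the catalog of all services without restricted tasks. For a demand $\lambda$, let $k\le n+1$ be the largest number of anchors in a service that it uses.

i) There is one oblivious policy whose congestion is $O(\log^2n\,\log(k+1))\,\opt(\lambda)$ for every $\lambda$.

ii) For each $H\ge1$, there is one oblivious policy such that, whenever $\opt_H(\lambda)<\infty$, its congestion is $O(\log^5n\,\log(k+1))\,\opt_H(\lambda)$ and each service edge is routed over $O(H\log^7n)$ hops.
\end{thm}
\begin{proof}
Apply Lemma~\ref{lem_star} to every embedding in an optimal solution. The star forms can then be served with congestion $O(\log(k+1))$ times the optimum. In case ii), the paths used have at most $H$ hops. There are no clusters, and the node loads of pinned tasks are the same under every policy. So Lemma~\ref{lem_elem} gives the stated bounds for the star forms. Section~\ref{subsec_recover} preserves mean loads and joins at most three paths for each service edge.
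\end{proof}

Restricted tasks take two more lemmas. In both, an edge of a cluster or a service tree is routed on the unique path in $T$ between the positions of its ends.

\begin{lem}
\label{lem_cut}
A placement of a service tree loads every edge of $T$ at least as much as the placement that it induces on the cluster. Conversely, every placement of the cluster extends to the service tree with each edge load multiplied by at most $O(\log^3(R+1))$.
\end{lem}
\begin{proof}
See Appendix~\ref{app_cut}.
\end{proof}

\begin{lem}
\label{lem_tokens}
Under Assumption~\ref{as_poly}, suppose that a demand for service trees can be placed in $T$ with congestion at most $1$. Then Algorithms~\ref{alg_pre} and~\ref{alg_place} place it with congestion $O\big(\sqrt N\,(D^{5/2}\log n+D\log^2n)\big)$.
\end{lem}
\begin{proof}
See Appendix~\ref{app_tokens}.
\end{proof}

\begin{thm}
\label{thm_main}
Under Assumption~\ref{as_poly}, every catalog with $R\ge1$ restricted tasks has an oblivious policy with ratio $O\big(\sqrt R\,\log^{12}(n+R)\big)$.
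\end{thm}
\begin{proof}
Scale the demand so that $\opt(\lambda)=1$, and write $L=\log(n+R)$. By Lemma~\ref{lem_star}, the star forms can be served with congestion $O(L)$. By Lemma~\ref{lem_elem}, their elementary requests contribute $O(L^3)$ under our policy. Pinned tasks contribute at most $1$.

The clusters can be served in $G$, and hence placed in $T$, with congestion $O(L)$. By Lemma~\ref{lem_cut}, their service trees can be placed with congestion $O(L^4)$. By Lemma~\ref{lem_tokens} and \eqref{eq_ND}, our placement of the service trees has congestion $O(\sqrt R\,L^{7.5})$. By Lemma~\ref{lem_cut}, so does the induced placement of the clusters in $T$.

The cluster edges now form a point-to-point demand. Facts~\ref{fact_tree} and~\ref{fact_route} route it in $G$ at a further factor of $O(L^3)\cdot O(L)$. Section~\ref{subsec_recover} preserves mean loads.
\end{proof}

For function chains, these load bounds give guarantees for the queues of data packets.

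\begin{coro}
Under Assumption~\ref{as_poly}, let the services be chains of at most $K$ tasks, let requests form independent Poisson processes, and let every resource use processor sharing.

i) A policy with ratio $\alpha$ from Theorem~\ref{thm_free} or~\ref{thm_main} keeps all queues stable whenever $\opt(\lambda)<1/\alpha$.

ii) Suppose that $R=0$, that interests move one hop per time unit, and that every transmission or task takes at most one time unit on an idle resource. If the congestion bound in Theorem~\ref{thm_free}ii) is at most $1/2$, then every consumer--service pair has mean round-trip delay $O(KH\log^7n)$ under that policy.
\end{coro}
\begin{proof}
Independent sampling splits the requests into independent Poisson streams with fixed routes, and the interest's trip shifts each stream by a constant. The data therefore form an open network of processor-sharing queues. Such a network is stable if every utilization is below $1$, and an operation of duration $\tau$ at a resource with utilization $\varrho$ has mean sojourn time $\tau/(1-\varrho)$ \cite[Ch.~3]{kelly}. In ii), this is at most $2$ for each of the $O(KH\log^7n)$ operations.
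\end{proof}

\section{Worst-Case Examples}
\label{sec_lower}
Point-to-point traffic is a service with one pinned task. So the ratio in Theorem~\ref{thm_free} cannot be $o(\log n)$ \cite{bl,maggs}, and the theorem fails for directed links \cite{azar}. The next result shows that $\sqrt R$ in Theorem~\ref{thm_main} cannot be improved. Part i) adapts the directed example of \cite{azar}. Part ii) shows that $R$ cannot be replaced by the number of distinct host sets.

\begin{thm}
\label{thm_lower}
Let $q\ge3$ and $R=\binom q2$. There are networks satisfying Assumption~\ref{as_poly} with $\kappa=1$, and catalogs with $R$ restricted tasks, such that:

i) $n=q+1$, and every oblivious policy has ratio at least $(q-1)/2$;

ii) $n=2^{\Theta(\log^2q)}$, all restricted tasks have the same host set, and every oblivious policy has ratio at least $(q-1)/4$.
\end{thm}
\begin{proof}
i) Join a center to $q$ hosts by unit links, and put the consumer at the center. For each pair of hosts, take a service with one task restricted to that pair and one edge of size $1$. Under any policy, some host $p$ receives total probability at least $R/q=(q-1)/2$ from its $q-1$ services. Give these services rate $1$. Sending each to its other host has congestion $1$, while the policy puts load at least $(q-1)/2$ on the link to $p$.

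ii) Let $\ell=\lceil24\ln q\rceil$. Choose sets $U_p\subseteq\{1,\dots,\ell\}$ such that $U_p\cap U_{p'}\not\subseteq U_{p''}$ for all distinct hosts $p,p',p''$. Uniformly random sets fail with probability at most $q^3(7/8)^\ell<1$. Put $t=2q^2(2\ell+1)$.

Start from the star in i). For each $i\in U_p$, attach to $p$ a server with link capacity $t^i$ and processor capacity $t^{\ell-i}$. There are no other processors. Attach idle leaves to the center by unit links until $n=t^\ell$. The service for $\{p,p'\}$ has one restricted task with no node load, allowed at all $q$ hosts and joined to the consumer by an edge of size $1$. For each $i\in U_p\cap U_{p'}$, this task has a job of size $t^i$ and work $t^{\ell-i}$. At rate $1$, the service can run at $p$ or at $p'$ with congestion $1$.

If the restricted task is placed at a third host, some job $i$ finds no server of index $i$ there. It must use a link of index $j<i$, a processor of index $j>i$, or the link to the center. In each case its relative load is at least $t$. There are at most $q(2\ell+1)$ such resources. So if some service goes to a third host with probability at least $1/2$, that service alone shows a ratio of at least $t/(2q(2\ell+1))=q$. Otherwise each service stays in its own pair with probability at least $1/2$, and the argument of i) gives $(q-1)/4$.
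\end{proof}

\section{Conclusions}
\label{sec_concl}
In computing networks with symmetric, non-interfering links and polynomially bounded capacities, the worst-case throughput advantage of queue-based over oblivious orchestration is $\sqrt{R+1}$ up to polylogarithmic factors, where $R$ counts the restricted tasks in the catalog. Long chains, branching, data scaling and large numbers of consumers do not create a larger gap. We have not optimized the logarithmic exponents, and the bounds do not predict the gain in a small network. It remains open whether hop counts can also be controlled when $R>0$, and whether the policies can be built efficiently by a distributed discovery protocol.

\appendices
\section{Proof of Lemma~\ref{lem_elem}}
\label{app_elem}
Take a solution with congestion at most $1$ that uses simple paths. Sums over jobs below are weighted by their rates in this solution.

Jobs that leave their starting node have total size at most $\sum_ec_e\le M$. Those among them with $z/r>M$ therefore have total work at most $1$, even after $r$ is raised to $z/M$. It follows that the jobs that the policy runs at $v$ because $z/r>M$ put load at most $C_v+1\le2C_v$ there.

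For the other jobs, keep the given solution and consider the changes to $z$ and $r$.
\begin{itemize}
\item A job with $z/r>M$ starts at a node without a processor and must leave it. Raising the work of these jobs adds at most $1$ to any processor in use.
\item Raising $z$ to $r/M$ adds at most $\sum_vC_v/M\le1$ to any link.
\item In the remaining case, $r$ at most doubles.
\end{itemize}
The modified jobs thus have congestion at most $3$.

A job of class $\rho$ that runs at $v'$ is a flow of size $z=\rho r$ through the sink edge at $v'$, and its relative load on that edge is $r/C_{v'}$. Hence each class can be routed in $G_\rho$ with congestion at most $3$. Fact~\ref{fact_route} routes it obliviously with congestion $O(\log n)$, and stopping at the first visit to the sink only reduces loads. Summing over the $O(\log M)=O(\log n)$ classes and the transfers gives $O(\log^2n)$.

For the second claim, we may assume $H<n$, since the paths are simple. The given paths have at most $H+1$ hops in $G_\rho$, whose capacities are polynomially bounded. Use the second part of Fact~\ref{fact_route} in the same argument.\hfill$\square$

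\section{Proof of Lemma~\ref{lem_star}}
\label{app_star}
\subsection{The Retraction}
We show that, for every semimetric $d$,
\begin{equation}
\label{eq_ckr}
\sum\nolimits_hp_hX_h(d)\le(14+12\ln k)\,Z(d).
\end{equation}
The semimetrics with $Z(d)\le1$ form a compact convex set, because the service is connected, and $X_h$ is linear in $d$. By the minimax theorem applied to \eqref{eq_game}, it suffices to find a suitable random $h$ for each fixed $d$. We use the rounding of \cite{ckr}.

Let $\Delta_w$ be the distance from $w$ to its nearest anchor. Draw $\beta$ uniformly from $[1,2]$, and order the anchors at random. Map each portable $w$ to the first anchor $a$ with $d(w,a)\le\beta\Delta_w$.

Consider an edge $ww'$ with $\Delta_w\le\Delta_{w'}$ and length $\xi=d(w,w')$. Since $\Delta_{w'}\le\Delta_w+\xi$,
\[
d(w,h(w))+d(w',h(w'))\le4\Delta_w+2\xi.
\]
If $\Delta_w=0$, this is all we need. Otherwise both tasks are portable. Put $\tau_a=d(w,a)/\Delta_w$ and $\tau'_a=d(w',a)/\Delta_{w'}$. If $\min(\tau_a,\tau_a')\le2$, the triangle inequality gives $|\tau_a-\tau'_a|\le3\xi/\Delta_w$.

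The ends are separated only if the first anchor with $\min(\tau_a,\tau'_a)\le\beta$ has $\max(\tau_a,\tau_a')>\beta$. Rank the anchors by $\min(\tau_a,\tau'_a)$. For the $j$th to play this role, it must precede the $j-1$ anchors of smaller rank, and $\beta$ must lie between its two values. This has probability at most $3\xi/(j\Delta_w)$. Summing over $j$, the edge contributes at most $[12(1+\ln k)+2]\,z_{ww'}\xi$ to the mean of $X_h(d)$. This proves \eqref{eq_ckr}.

\subsection{The Groups}
Fix $(h,a)$. We claim that for all $\delta,g:W\to[0,\infty)$,
\begin{multline}
\label{eq_group}
\sum_j\min_{w\in W}\big[F(Q_j)\delta_w+r(Q_j)g_w\big]\\
\le6\Big[\int_0^\infty\!F(\{\delta>t\})\,dt+\sum_{w\in W}r_wg_w\Big].
\end{multline}
Write $W_i=A_i\setminus A_{i-1}$. The cut function $F$ is submodular and is positive on nonempty sets, so $\mu_1>0$. Also $\mu_{i+1}\ge\mu_i$, since otherwise $A_{i+1}$ would be a better choice in \eqref{eq_slope} at step $i$. For any $Q\subseteq W$, submodularity and \eqref{eq_slope} give
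\begin{align*}
&F(Q\cap A_i)-F(Q\cap A_{i-1})\\
&\quad\ge F\big((Q\cap A_i)\cup A_{i-1}\big)-F(A_{i-1})\ge\mu_i\,r(Q\cap W_i).
\end{align*}
Hence $F(Q)\ge\sum_i\mu_ir(Q\cap W_i)$. Apply this to $Q=\{\delta>t\}$ and integrate. The bracket on the right of \eqref{eq_group} is then at least
\begin{equation}
\label{eq_layers}
\sum_i\sum_{w\in W_i}r_w(\mu_i\delta_w+g_w)\ge\sum_ir(W_i)(\mu_i\delta^i+g^i),
\end{equation}
where $(\delta^i,g^i)$ is a pair $(\delta_w,g_w)$, $w\in W$, that minimizes $\mu_i\delta_w+g_w$. We use the same pair for equal values of $\mu_i$. Comparing the optimality of the pairs for two values of $\mu$ shows that $\delta^i$ is nonincreasing and $g^i$ is nondecreasing in $i$.

An edge leaving $Q_j$ leaves $A_{i_{j+1}-1}$ or $A_{i_j-1}$. With $i_0=0$, the doubling rule therefore gives
\begin{align*}
F(Q_j)&\le3F(A_{i_j})\le6\big[F(A_{i_j})-F(A_{i_{j-1}})\big]\\
&=6\sum_{i_{j-1}<i\le i_j}\mu_ir(W_i).
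\end{align*}
Use the pair $(\delta^{i_j},g^{i_j})$ for $Q_j$. By the two monotonicities, its cost is at most
\[
6\sum_{i_{j-1}<i\le i_j}\mu_ir(W_i)\delta^i+\sum_{i_j\le i<i_{j+1}}r(W_i)g^i.
\]
Summing over $j$ and comparing with \eqref{eq_layers} proves \eqref{eq_group}.

\subsection{From Prices to Loads}
There are finitely many embeddings of the star form with the given anchor positions and simple paths in the footprint. By separation of convex sets, it suffices to show that, for any nonnegative resource prices, one of them costs $O(\log(k+1))$ times as much as the given embedding.

Let $d(w,w')$ be the price of a cheapest path in the footprint between the positions of $w$ and $w'$. For portable $w$, let $g_w$ be the price of a unit of work at its position. The node costs of the anchors do not change. Apart from these, the given embedding costs at least $Z(d)+\sum_wr_wg_w$.

For a fixed $h$, put $\delta_w=d(w,h(w))$ and use cheapest paths throughout. By the triangle inequality, the edges mapped between anchors cost at most $Z(d)+X_h(d)$. Run each job at the position of the minimizing task in \eqref{eq_group}. The integrals in \eqref{eq_group}, summed over the anchors, equal
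\[
\sum_{ww':\,h(w)=h(w')}\!\!z_{ww'}|\delta_w-\delta_{w'}|+X_h(d)\le Z(d)+X_h(d).
\]
Weighting by $p_h$, the star form costs at most
\[
7Z(d)+7\sum\nolimits_hp_hX_h(d)+6\sum\nolimits_wr_wg_w,
\]
and \eqref{eq_ckr} completes the proof.\hfill$\square$

\section{Proof of Lemma~\ref{lem_cut}}
\label{app_cut}
Pendant edges are the same in the cluster and in its service tree, so we ignore them. For a set $P$ of core vertices, let $z(P)$ be its cut size in the core. For a set $X$ of tree vertices, let $\sigma(X)$ be its cut size in the service tree. Let $\hat\sigma(P)$ be the minimum of $\sigma(X)$ over the sets $X$ whose core vertices are exactly $P$. Then
\begin{equation}
\label{eq_cuts}
z(P)\le\hat\sigma(P)\le O(\log^3(R+1))\,z(P).
\end{equation}
The left inequality holds because the size of a tree edge is the total size of the core edges whose tree paths use it. For the right one, take a maximum flow in the tree from $P$ to the other core vertices. It has value $\hat\sigma(P)$, and Fact~\ref{fact_tree} routes it in the core, across the cut of $P$.

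Given a placement, let $P_u$ be the set of core vertices placed in $T_u$. The core puts load $z(P_u)$ on the uplink of $u$, so the first claim follows from \eqref{eq_cuts}.

For the second, let $X_u$ be an inclusion-minimal minimizer for $P_u$. Cut functions satisfy
\begin{align*}
\sigma(X\cap X')+\sigma(X\cup X')&\le\sigma(X)+\sigma(X'),\\
\sigma(X\setminus X')+\sigma(X'\setminus X)&\le\sigma(X)+\sigma(X').
\end{align*}
If $u$ lies below $u'$, the first inequality shows that $X_u\cap X_{u'}$ is a minimizer for $P_u$, so $X_u\subseteq X_{u'}$. If $T_u$ and $T_{u'}$ are disjoint, the second shows in the same way that $X_u\cap X_{u'}=\emptyset$. At the root of $T$, the set $X_u$ is the whole service tree. Place each relay at the lowest $u$ such that $X_u$ contains it. The set placed in $T_u$ is then exactly $X_u$, and the uplink of $u$ carries $\hat\sigma(P_u)$.\hfill$\square$

\section{Proof of Lemma~\ref{lem_tokens}}
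\label{app_tokens}
\subsection{The Rule at One Node}
Fix $u$. Call a vector $(d_m)$ of rates \emph{Euclidean feasible} if $d_m=0$ for the names without a plan, and there are $y_m\in\mathcal Y_m$ with $\sum_md_m^2\,y_m(e)^2\le1$ for every resource $e$ in $T_u$. We show that for all such $d$ and $e$,
\begin{align}
&\sum\nolimits_{m\in I_u}d_m\,y_m^*(e)\le\sqrt{2N},\label{eq_r1}\\
&\theta_m\,y^*_m(e)\le1\quad\text{for }m\in I_u,\label{eq_r2}\\
&\sum\nolimits_{m\notin I_u}d_m^2/\theta_m^2\le2N.\label{eq_r3}
\end{align}
Only the names in line~\ref{line_opt} of Algorithm~\ref{alg_pre} contribute. For these, $0\notin\mathcal Y_m$, so the set of feasible vectors $t$ in that line is compact. It contains a positive vector, so the maximum is finite and attained.

This set is also convex. Given feasible $(t,y)$ and $(t',y')$ and $\eta\in[0,1]$, put $t''=\eta t+(1-\eta)t'$ and
\[
y''_m=\big[\eta t_my_m+(1-\eta)t'_my'_m\big]/t''_m\in\mathcal Y_m,
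\]
with $y''_m$ arbitrary if $t''_m=0$. Jensen's inequality gives $t''_my''_m(e)^2\le\eta t_my_m(e)^2+(1-\eta)t'_my'_m(e)^2$.

The optimality condition at $t^*$, applied to $t_m=d_m^2$, now yields
\[
\sum_m\frac{d_m^2}{t^*_m+\theta_m^2}\le\sum_m\frac{t_m^*}{t^*_m+\theta_m^2}\le N.
\]
For $m\notin I_u$ the denominator is at most $2\theta_m^2$, which gives \eqref{eq_r3}. For $m\in I_u$ it is at most $2t_m^*$, so $\sum_{m\in I_u}d_m^2/t_m^*\le2N$. Together with $\sum_mt_m^*y_m^*(e)^2\le1$, the Cauchy--Schwarz inequality gives \eqref{eq_r1}. Finally, $\theta_m^2y_m^*(e)^2\le t_m^*y_m^*(e)^2\le1$ gives \eqref{eq_r2}.

\subsection{The Tokens of One Request}
A token is \emph{live} from its creation until it is replaced. Pendant tokens stay live to the end. At any time, the set $\mathcal L$ of live tokens has disjoint subtrees, and
\begin{equation}
\label{eq_live}
s(\mathcal L\cap S_b)\le s_b\qquad\text{for every non-root }b.
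\end{equation}
This holds initially. Suppose that $m$ is replaced by $A$. If $m\in S_b$, the left side does not increase, because $s(A)\le s_m$. If $b$ lies strictly below $m$, then \eqref{eq_live} becomes \eqref{eq_tight}. Other vertices $b$ are unaffected.

The tokens that appear at a node $u$ fall into \emph{generations}: those present when the processing of $u$ begins, and those created by each pass of the while loop. Each generation is live at one time. There are at most $D$ nonempty generations, since new tokens are deeper in $S$ than those they replace.

Fix a solution with congestion at most $1$. Give each request a \emph{reference placement} $f$ drawn from it, independently of the algorithm. Let $\ell_f(e)$ be the load of $f$ on resource $e$, and let $v$ be the position of the request's root. For every edge $e$ of $T$,
\begin{equation}
\label{eq_sep}
s\big(\{m\in\mathcal L:\ e\text{ separates }f(m)\text{ from }v\}\big)\le\ell_f(e).
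\end{equation}
Indeed, for each such $m$, some edge on the path of $S$ from the root to $m$ crosses $e$ under $f$. If this edge enters $b$, then $m\in S_b$. Summing \eqref{eq_live} over all crossing edges gives \eqref{eq_sep}.

\subsection{Local and Nonlocal Tokens}
Let $\sigma_m$ be the cut function of $S_m$, not counting the edge entering $m$. A token for name $m$ at $u$ is \emph{local} if $f(m)\in T_u$ and
\begin{equation}
\label{eq_local}
\min\{\sigma_m(J):\ m\in J\subseteq S_m,\ f(J)\subseteq T_u\}\le s_m.
\end{equation}
Let $d_m$ and $\nu_m$ be the mean rates of local and nonlocal tokens $m$ at $u$, summed over the demand. At the root of $T$, all tokens are local.

At any other $u$, consider the nonlocal tokens of one generation, and let $e$ be the uplink of $u$. Those with $f(m)\notin T_u$ have total size at most $\ell_f(e)$ by \eqref{eq_sep}. For each of the others, the edges inside $S_m$ put more than $s_m$ on $e$ under $f$. Their subtrees are disjoint, so they too have total size at most $\ell_f(e)$. Summing over generations and requests gives
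\begin{equation}
\label{eq_nonlocal}
\sum\nolimits_ms_m\nu_m\le2D\,c(u).
\end{equation}

For a local token, take a minimizer $J$ in \eqref{eq_local}. We may assume that $J$ is connected, since keeping only the component of $m$ does not increase the cut. Placing $J$ according to $f$ is then a plan, which we call the token's \emph{witness}. To check \eqref{eq_tight}, note that it holds at $b=m$ by \eqref{eq_local} and is trivial for $b\notin J$. A violation at $b\in J\setminus\{m\}$ would make $J\setminus S_b$ a smaller cut.

Let $e$ be the uplink of a node $u'$ strictly below $u$, and let $X=\{b\in S_m:f(b)\in T_{u'}\}$. The witness puts on $e$ the load
\begin{equation}
\label{eq_witness}
\sigma_m(X\cap J)+s_m\mathbf 1\{f(m)\in T_{u'}\}.
\end{equation}
The set $X\cup J$ is allowed in \eqref{eq_local}, so $\sigma_m(X\cup J)\ge\sigma_m(J)$. By submodularity, $\sigma_m(X\cap J)\le\sigma_m(X)$. The first terms of \eqref{eq_witness} therefore sum to at most $\ell_f(e)$ over a generation. If $v\notin T_{u'}$, the same holds for the second terms, by \eqref{eq_sep}. On node resources, the witnesses of a generation use no more than $f$ does.

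\subsection{The Euclidean Invariant}
Let $x^u_m$ be $s_m$ times the mean rate at which tokens $m$ move from $u$ to its parent. We prove by induction from the leaves that, at every $u$,
\begin{equation}
\label{eq_inv}
d/B\text{ is Euclidean feasible},\qquad\|x^u\|_2\le3D\,c(u),
\end{equation}
where the second statement is omitted at the root.

Let $y_m\in\mathcal Y_m$ be the mean relative load of the witnesses of the local tokens $m$ at $u$. For each resource in $T_u$, consider the vector, indexed by names, of total witness loads. By the preceding subsection, it is the sum of two vectors. The first has $\ell_1$ norm at most $2D$ times the capacity. The second occurs only on the uplink of a node $u'$ strictly below $u$, and consists of the second terms of \eqref{eq_witness} for requests with $v\in T_{u'}$.

Every token $a$ at $u$ of such a request either is, or arose from, a token $m$ that moved up from $u'$. Let $x_{m\to a}$ be $s_a$ times the mean rate of these tokens. The second vector is at most $\tilde x$, where $\tilde x_a=\sum_mx_{m\to a}$. Applying \eqref{eq_live} with $b=m$ to each generation gives $\sum_ax_{m\to a}\le Dx^{u'}_m$. Moreover, $x_{m\to a}>0$ requires $a\in S_m$, which holds for at most $D$ names $m$. Hence
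\[
\|\tilde x\|_2^2\le D\sum_m\sum_ax_{m\to a}^2\le D^3\|x^{u'}\|_2^2\le9D^5c(u')^2,
\]
where the last step is the induction hypothesis. On every resource, the relative witness loads thus have Euclidean norm at most $2D+3D^{5/2}\le B$. This is the first statement of \eqref{eq_inv}.

For the second, $x^u_m=s_m(d_m+\nu_m)$ if $m\notin I_u$, and $x_m^u=0$ otherwise. By \eqref{eq_theta}, and by \eqref{eq_r3} applied to $d/B$,
\[
\Big(\sum_{m\notin I_u}s_m^2d_m^2\Big)^{1/2}\le\frac{D\,c(u)}{B\sqrt{2N}}\cdot B\sqrt{2N}=D\,c(u).
\]
Adding \eqref{eq_nonlocal} completes the induction.

\subsection{Total Load}
For each edge of a service tree, the plans, token moves and pendant paths trace a walk in $T$ between the final positions of its ends. It is therefore enough to bound these three kinds of load.

\emph{Plans.} By \eqref{eq_r1}, \eqref{eq_r2}, \eqref{eq_nonlocal} and \eqref{eq_inv}, the plans drawn at $u$ put on a resource $e$ in $T_u$ the relative load
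\[
\sum_{m\in I_u}(d_m+\nu_m)y_m^*(e)\le B\sqrt{2N}+\sum_m\frac{\nu_m}{\theta_m}\le3B\sqrt{2N}.
\]
The terms with $\nu_m$ are absent at the root. A resource lies in $O(\log n)$ subtrees $T_u$, so plans contribute $O(\sqrt ND^{5/2}\log n)$.

\emph{Moves.} The uplink of $u$ carries $\|x^u\|_1\le3D\sqrt N\,c(u)$.

\emph{Pendants.} One way to serve a pendant token $a$ at $u$ is to go from $u$ down to $v$ and then to $f(a)$. All pendant tokens are live at the end, so by \eqref{eq_sep} the parts from $v$ to $f(a)$ have congestion at most $1$. The same holds for the processor loads. A part from $u$ to $v$ uses the uplink of $u'$ only if $a$ arose from a token that moved up from $u'$. By \eqref{eq_live}, these parts put at most $\|x^{u'}\|_1$ on that uplink.

The pendant requests can thus be served with congestion at most $1+3D\sqrt N$. The tree $T$ has $O(n\log n)$ nodes and satisfies Assumption~\ref{as_poly} with a larger constant. By Lemma~\ref{lem_elem}, the last line of Algorithm~\ref{alg_place} serves these requests with congestion $O(\sqrt ND\log^2n)$.\hfill$\square$

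\begin{thebibliography}{99}
\bibitem{sdado} H. Feng, Y. Zhang, S. Srikanteswara, M. Spoczynski, G. Arrobo, J. Zhu, and N. Himayat, ``Optimal dynamic orchestration in NDN-based computing networks,'' arXiv:2208.03871, 2022.
\bibitem{dcnc} H. Feng, J. Llorca, A. M. Tulino, and A. F. Molisch, ``Optimal dynamic cloud network control,'' \emph{IEEE/ACM Trans. Netw.}, 2018.
\bibitem{dag} P. Li, J. Zhang, J. Llorca, X. Fu, X. Cheng, and C. Chen, ``Throughput-optimal control of distributed computing networks for service DAGs,'' arXiv:2611.05007, 2026.
\bibitem{racke02} H. R\"acke, ``Minimizing congestion in general networks,'' in \emph{Proc. FOCS}, 2002.
\bibitem{racke08} H. R\"acke, ``Optimal hierarchical decompositions for congestion minimization in networks,'' in \emph{Proc. STOC}, 2008.
\bibitem{bl} Y. Bartal and S. Leonardi, ``On-line routing in all-optical networks,'' in \emph{Proc. ICALP}, 1997.
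\bibitem{maggs} B. M. Maggs, F. Meyer auf der Heide, B. V\"ocking, and M. Westermann, ``Exploiting locality for data management in systems of limited bandwidth,'' in \emph{Proc. FOCS}, 1997.
\bibitem{ghz} M. Ghaffari, B. Haeupler, and G. Zuzic, ``Hop-constrained oblivious routing,'' in \emph{Proc. STOC}, 2021, arXiv:2011.10446.
\bibitem{azar} Y. Azar, E. Cohen, A. Fiat, H. Kaplan, and H. R\"acke, ``Optimal oblivious routing in polynomial time,'' in \emph{Proc. STOC}, 2003.
\bibitem{hkrl} M. T. Hajiaghayi, R. D. Kleinberg, H. R\"acke, and T. Leighton, ``Oblivious routing on node-capacitated and directed graphs,'' \emph{ACM Trans. Algorithms}, vol. 3, no. 4, 2007.
\bibitem{bansal} N. Bansal, K.-W. Lee, V. Nagarajan, and M. Zafer, ``Minimum congestion mapping in a cloud,'' in \emph{Proc. PODC}, 2011.
\bibitem{ckr} G. C\u{a}linescu, H. Karloff, and Y. Rabani, ``Approximation algorithms for the 0-extension problem,'' in \emph{Proc. SODA}, 2001.
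\bibitem{moitra} A. Moitra, ``Approximation algorithms for multicommodity-type problems with guarantees independent of the graph size,'' in \emph{Proc. FOCS}, 2009.
\bibitem{lm} F. T. Leighton and A. Moitra, ``Extensions and limits to vertex sparsification,'' in \emph{Proc. STOC}, 2010.
\bibitem{fujishige} S. Fujishige, ``Lexicographically optimal base of a polymatroid with respect to a weight vector,'' \emph{Math. Oper. Res.}, 1980.
\bibitem{kmt} F. P. Kelly, A. K. Maulloo, and D. K. H. Tan, ``Rate control for communication networks: shadow prices, proportional fairness and stability,'' \emph{J. Oper. Res. Soc.}, 1998.
\bibitem{lewis} D. R. Lewis, ``Finite dimensional subspaces of $L_p$,'' \emph{Studia Math.}, 1978.
\bibitem{hhr} C. Harrelson, K. Hildrum, and S. Rao, ``A polynomial-time tree decomposition to minimize congestion,'' in \emph{Proc. SPAA}, 2003.
\bibitem{kelly} F. P. Kelly, \emph{Reversibility and Stochastic Networks}. Wiley, 1979.
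\end{thebibliography}

\end{document}
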